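\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{ex}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\newcommand{\ve}{\varepsilon}
\newcommand{\Ex}{{\rm E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\convdistr}{\stackrel{d}{\to}}

\begin{document}

\title{Empirical process of residuals with estimated parameters: how much long memory can be removed?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In regression with long memory errors, estimation of the intercept cancels the leading term of the residual empirical process. We ask how much more can be cancelled by estimating parameters of the error distribution, and show that the answer is determined by its tails. Suppose that the covariances decay like $j^{-\alpha}$, with $1/\alpha$ not an integer, and that the tails are $O(\exp(-c|x|^{\gamma}))$, $1<\gamma\le2$. At a generic parameter value, the best rate of the Kolmogorov--Smirnov distance over all smooth parametric families and all estimators is $n^{-(p+1)\alpha/2}\vee n^{-1/2}$, where $p=\lfloor\gamma/(\gamma-1)\rfloor$. In particular, the rate $n^{-1/2}$ can be restored for every $\alpha$, but not by a sub-Gaussian family if $\alpha<1/3$. We also find the generic rate and limit law for each given family.
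\end{abstract}

\section{Introduction}
Let
$$
Y_i=\beta_0+\beta_1X_i+\ve_i,\qquad i=1,\ldots,n,
$$
be a linear regression with stationary predictors that are independent of the errors. The errors form a centered moving average whose covariances vary regularly with index $-\alpha$, $0<\alpha<1$. Their distribution function $F$ belongs to a parametric family $\{F_\theta\}$. Let $\hat F_n$ be the empirical distribution function of the least squares residuals $\hat\ve_i$, and let $\hat\theta_n$ be an estimator of $\theta$. This paper is concerned with the size of the processes
$$
\hat K_n:=n(\hat F_n-F),\qquad \hat L_n:=n(\hat F_n-F_{\hat\theta_n}).
$$

The empirical process of the errors has an expansion whose $r$th term is of size $\sigma_{n,r}\approx n^{1-r\alpha/2}$, down to a Gaussian remainder of size $\sqrt n$; see \cite{DT}, \cite{HH}, \cite{KS97}, \cite{Wu}. If the intercept is known, the first term also dominates $\hat K_n$ (\cite{CL}). Estimation of a location parameter cancels this term; see \cite{Kulik}, \cite{KS10} and, for related functionals, \cite{Ho}. For the regression model, Lorek and Kulik \cite{LK} showed that $\hat K_n$ is of size $\sigma_{n,2}$ if $\alpha<1/2$ and $\sqrt n$ if $\alpha>1/2$. They stated the same rates for $\hat L_n$. For Gaussian data, estimation of both mean and variance cancels two terms and moves the threshold to $1/3$. This observation goes back to Beran and Ghosh \cite{BG}. We know of no family in the literature that cancels three terms, and of no result saying whether one exists.\\

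The following heuristic explains what such a family has to do. The characteristic function of $\hat F_n$ behaves like
$$
\phi(t)\exp\big(\lambda_{n,2}(\ii t)^2+\lambda_{n,3}(\ii t)^3+\cdots\big),
$$
where $\phi$ is the characteristic function of $F$ and $\lambda_{n,r}$ is random, of size $\sigma_{n,r}/n$. To cancel $p$ terms, the family must therefore be able to move the cumulants of orders $2,\ldots,p$ in both directions \textit{while keeping all others fixed}. In particular, $e^{-su^p}\Ex e^{u\ve}$ must be the moment generating function of a centered law for some $s>0$, and so it is at least $1$. Hence the tails cannot be lighter than $\exp(-c|x|^{p/(p-1)})$ for every $c$.\\

Our goal is to prove that this obstruction is real and that it is sharp. Theorem \ref{thm:rate} gives the rate and the limit law for an arbitrary smooth family, at all parameter values in an open dense set. Theorem \ref{thm:tails} says which rates are compatible with given tails. Together they yield the main result, Corollary \ref{cor:main}: \textit{if $1/(k+1)<\alpha<1/k$, $k\ge2$, then a family with tails $O(\exp(-c|x|^\gamma))$ that restores the rate $\sqrt n$ exists if and only if $\gamma\le k/(k-1)$.}

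For existence we need an entire characteristic function of order $p$ and finite type that remains a characteristic function after multiplication by $e^{P(\ii t)}$, for all small real polynomials $P$ of degree at most $p$ with $P(0)=0$. This is the borderline case of Marcinkiewicz's theorem, by which $ge^{P}$ is not a characteristic function if $\deg P>2$ and $g$ is entire of order less than $\deg P$; see \cite{Mar}, \cite{Miller}. The idea of making a signed measure positive by convolution is due to Ruzsa and Sz\'ekely \cite{RS}, and Mattner \cite{Mattner} used it to study cumulants of laws with all moments. Here we need the optimal tails. We obtain them by a saddle point argument in the manner of Hayman \cite{Hayman}.

We do not treat the boundary case $(p+1)\alpha=1$, nor the estimation of the nuisance quantities in the limit laws, which is needed to calibrate a test.

\section{Preliminaries: LRD error sequence}
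We write $\|\cdot\|$ for the supremum norm on $\R$, $\dist$ for the corresponding distance, and $\Rightarrow$ for weak convergence in this norm. The norm of $L^r(P)$ is $\|\cdot\|_r$. Constants $c,C>0$ may change from line to line. The following assumptions are in force throughout.
\begin{itemize}
\item[(E)] $\ve_i=\sum_{j\ge0}c_j\eta_{i-j}$, where $c_0=1$ and $c_j\sim j^{-(1+\alpha)/2}L_0(j)$, with $\alpha\in(0,1)$ and $L_0$ slowly varying. The $\eta_i$ are i.i.d.\ and centered, with variance $\sigma_\eta^2$ and finite fourth moment. Their density $f_\eta$ has integrable derivatives of all orders.
\item[(P)] The sequence $X_i$ is stationary, ergodic, nondegenerate and independent of the $\eta_i$. It has moments of all orders, and ${\rm Cov}(X_1,X_j)\to0$.
\end{itemize}
Long memory of the predictors is allowed. Let $F_\eta$ and $\phi_\eta$ be the distribution function and the characteristic function of $\eta_0$, and let $f=F'$. By (E), $\phi_\eta$ decays faster than any power, $|\phi|\le|\phi_\eta|$, and all derivatives of $F_\eta$ and $F$ are bounded.

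Put $U_{i,0}=1$ and
$$
U_{i,r}=\sum_{0\le j_1<\cdots<j_r}\prod_{s=1}^rc_{j_s}\eta_{i-j_s},\qquad
\delta_n=\sigma_\eta n^{-\alpha/2}L_0(n),\qquad \sigma_{n,r}=n\delta_n^r .
$$
By \cite[Theorem 3.4]{BT}, jointly for $1\le r<1/\alpha$,
\begin{equation}\label{eq:Z}
\frac1{\sigma_{n,r}}\sum_{i=1}^nU_{i,r}\convdistr Z_r:=\frac{I_r(h_r)}{r!},\qquad
h_r(x)=\int_0^1\prod_{j=1}^r(s-x_j)_+^{-(1+\alpha)/2}\,ds,
\end{equation}
where the $I_r$ are multiple Wiener--It\^o integrals with respect to one Brownian motion. We do not normalize $Z_r$ to have variance one. Define $\Lambda_r$, $r<1/\alpha$, by the formal identity
$$
\sum_{r\ge1}\Lambda_rz^r=\log\Big(1+\sum_{r\ge1}Z_rz^r\Big).
$$
Thus $\Lambda_2=Z_2-\frac12Z_1^2$ is the variable that appears in \cite{LK}, and $\Lambda_3=Z_3-Z_1Z_2+\frac13Z_1^3$.

\begin{lem}\label{lem:Lambda}
For $2\le r<1/\alpha$ the variable $\Lambda_r$ has a density.
\end{lem}

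Next, let
$$
S_{n,k}(x)=\sum_{i=1}^n\Big(\mathbf 1_{\{\ve_i\le x\}}-\sum_{r=0}^k(-1)^rF^{(r)}(x)U_{i,r}\Big).
$$
\begin{lem}\label{lem:S}
For $k\ge1$ and $\nu>0$ we have $\|S_{n,k}\|=O_P(n^\nu(\sqrt n+\sigma_{n,k+1}))$. If $k=\lfloor1/\alpha\rfloor$, then $n^{-1/2}S_{n,k}\Rightarrow W$, a centered Gaussian process. Moreover, $\dist(W,T)>0$ almost surely for each finite-dimensional space $T$ of bounded functions.
\end{lem}
Apart from the last statement, this is a version of the results of Wu \cite{Wu}. Both lemmas are proved in Section \ref{sec:tech}.

\section{Results}
Let $\Delta_i=\ve_i-\hat\ve_i$, and define
$$
A_{n,r}=\frac1n\sum_{i=1}^n\sum_{j=0}^r\frac{(-\Delta_i)^j}{j!}U_{i,r-j},\qquad
\sum_{r\ge2}\lambda_{n,r}z^r=\log\sum_{r\ge0}A_{n,r}z^r ,
$$
again as formal series. Here $A_{n,0}=1$, and $A_{n,1}=0$ because the residuals sum to zero. For $\lambda=(\lambda_2,\ldots,\lambda_p)\in\R^{p-1}$ we write $P_\lambda(z)=\sum_{r=2}^p\lambda_rz^r$.

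\subsection{Empirical process of residuals: expansion of any order}
Our starting point extends the second order expansion of \cite{LK}.
\begin{thm}\label{thm:exp}
Assume {\rm (E)} and {\rm (P)}. For all $k\ge1$ and $\nu>0$,
\begin{equation}\label{eq:exp}
\Big\|\hat K_n-n\sum_{r=2}^k(-1)^rA_{n,r}F^{(r)}-S_{n,k}\Big\|=o_P(\sqrt n)+O_P(n^\nu\sigma_{n,k+1}).
\end{equation}
If $2\le r\le1/\alpha$, then $\lambda_{n,r}=O_P(n^\nu\delta_n^r)$. If $2\le r<1/\alpha$, then $\delta_n^{-r}\lambda_{n,r}\convdistr\Lambda_r$.
\end{thm}

\subsection{Estimated parameters: the order of a family}
We make the following assumption on the family.
\begin{itemize}
\item[(F)] $\Theta\subset\R^q$ is open. Each $F_\theta$, $\theta\in\Theta$, is a centered distribution function with bounded derivatives of all orders. In the supremum norm, the map $\theta\mapsto F_\theta$ is continuously differentiable and the maps $\theta\mapsto F^{(r)}_\theta$ are continuous. The $q$ components of the gradient $\nabla F_\theta$ with respect to $\theta$ are linearly independent. Finally, $\|F_{\theta_m}-F_\theta\|\to0$ implies $\theta_m\to\theta$.
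\end{itemize}
Let $T_\theta$ be the span of the components of $\nabla F_\theta$. We define the \textit{order} of the family at $\theta$ by
$$
p(\theta)=\max\{p\ge1:\ F_\theta^{(r)}\in T_\theta\ \mbox{ for }2\le r\le p\}.
$$
Fourier transforms show that the derivatives $F_\theta^{(r)}$ are linearly independent, so
\begin{equation}\label{eq:pq}
1\le p(\theta)\le q+1 .
\end{equation}
We call $\theta$ \textit{regular} if $p(\cdot)$ is constant near $\theta$. The regular points form an open dense set. Indeed, linear independence is an open condition, so the sets $\{p(\cdot)\le m\}$ are open. Hence any point at which $p(\cdot)$ attains its minimum over an open set is regular.

\begin{lem}\label{lem:flow}
Assume {\rm (F)}, and let $p(\cdot)\ge p\ge2$ near $\theta$. For all small $\lambda\in\R^{p-1}$ there is a unique $\theta(\lambda)\in\Theta$ such that $F_{\theta(\lambda)}$ has the characteristic function $\phi_\theta(t)e^{P_\lambda(\ii t)}$, where $\phi_\theta$ is that of $F_\theta$. The map $\lambda\mapsto\theta(\lambda)$ is continuous, and for each $k$,
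\begin{equation}\label{eq:flow}
\Big\|F_{\theta(\lambda)}-\sum_{m=0}^k\frac1{m!}P_\lambda(-\partial_x)^mF_\theta\Big\|=O(|\lambda|^{k+1}).
\end{equation}
\end{lem}

We study two statistics. The first is
$$
D_n=n\inf_{\vartheta\in\Theta}\|\hat F_n-F_\vartheta\|.
$$
It is a lower bound for $\|\hat L_n\|$ whatever the estimator, and a minimum distance estimator attains it up to an arbitrarily small error. The second is $\hat L_n$ for a \textit{moment estimator}. By this we mean a consistent estimator that, with probability tending to one, solves
$$
\frac1n\sum_{i=1}^nH(\hat\ve_i)=\int H\,dF_{\hat\theta_n}.
$$
Here $H:\R\to\R^q$ is continuous and of bounded variation, and the matrix $J=\int dH\,\nabla F_\theta^\top$ is invertible. The operator $\Pi g=\nabla F_\theta^\top J^{-1}\int g\,dH$ is then a projection onto $T_\theta$.

\begin{thm}\label{thm:rate}
Assume {\rm (E)}, {\rm (P)} and {\rm (F)}. Let $F=F_\theta$ with $\theta$ regular, let $p=p(\theta)$, and let $\hat\theta_n$ be a moment estimator.
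\begin{itemize}
\item[{\rm (a)}] If $(p+1)\alpha<1$, then
$$
\frac{D_n}{\sigma_{n,p+1}}\convdistr|\Lambda_{p+1}|\dist(f^{(p)},T_\theta),\qquad
\frac{\hat L_n}{\sigma_{n,p+1}}\Rightarrow(-1)^{p+1}\Lambda_{p+1}\big(f^{(p)}-\Pi f^{(p)}\big).
$$
\item[{\rm (b)}] If $(p+1)\alpha>1$, then
$$
n^{-1/2}D_n\convdistr\dist(W,T_\theta),\qquad n^{-1/2}\hat L_n\Rightarrow W-\Pi W .
$$
\end{itemize}
In both cases the limit for $D_n$ is almost surely positive.
\end{thm}

\begin{proof}
In case (a) put $k=p+1$ and $l=p$. In case (b) put $k=l=\lfloor1/\alpha\rfloor$, which is at most $p$. Let $\lambda_n=(\lambda_{n,2},\ldots,\lambda_{n,l})$ and $\theta_n=\theta(\lambda_n)$, with $\theta_n=\theta$ if $l=1$. This is well defined with probability tending to one, and $\theta_n\to\theta$ in probability.

Consider the coefficient of $z^r$ in $\sum_{m\le k}P_{\lambda_n}(z)^m/m!$. For $r\le l$ it equals $A_{n,r}$. In case (a), for $r=k$, it equals $A_{n,k}-\lambda_{n,k}$. For $r>k$ it is $O_P(n^\nu\delta_n^r)$ for every $\nu>0$. Comparing (\ref{eq:exp}) with (\ref{eq:flow}), we get in the supremum norm
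$$
n(\hat F_n-F_{\theta_n})=S_{n,k}+\mathbf 1_{\{l<k\}}(-1)^kn\lambda_{n,k}F^{(k)}+o_P(\sqrt n)+O_P(n^\nu\sigma_{n,k+1}).
$$
Taking $\nu$ small and using Lemma \ref{lem:S}, we obtain
\begin{equation}\label{eq:key}
\hat F_n=F_{\theta_n}+r_nV_n,\qquad V_n\Rightarrow V.
\end{equation}
Here $r_n=\delta_n^{p+1}$ and $V=(-1)^{p+1}\Lambda_{p+1}f^{(p)}$ in case (a), while $r_n=n^{-1/2}$ and $V=W$ in case (b).

The rest is the usual minimum distance argument (see \cite{Pollard}), centered at the random point $\theta_n$. By (F),
\begin{equation}\label{eq:strict}
\|F_\vartheta-F_{\vartheta'}-(\vartheta-\vartheta')^\top\nabla F_\theta\|=o(|\vartheta-\vartheta'|)\qquad\mbox{as }\vartheta,\vartheta'\to\theta .
\end{equation}
Only those $\vartheta$ with $\|F_\vartheta-F_{\theta_n}\|\le2r_n\|V_n\|$ matter in the definition of $D_n$. By the last condition in (F) they tend to $\theta$ uniformly. By (\ref{eq:strict}) and linear independence they then lie within $O_P(r_n)$ of $\theta_n$. Uniformly for bounded $v$,
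\begin{equation}\label{eq:local}
r_n^{-1}(\hat F_n-F_{\theta_n+r_nv})=V_n-v^\top\nabla F_\theta+o_P(1).
\end{equation}
Hence $D_n/(nr_n)=\dist(V_n,T_\theta)+o_P(1)$.

For the moment estimator, integration by parts and (\ref{eq:strict}) give
$$
0=\int(\hat F_n-F_{\hat\theta_n})\,dH=r_n\int V_n\,dH-J(\hat\theta_n-\theta_n)+o_P(|\hat\theta_n-\theta_n|).
$$
So $(\hat\theta_n-\theta_n)/r_n=J^{-1}\int V_n\,dH+o_P(1)$, and (\ref{eq:local}) yields $\hat L_n/(nr_n)=V_n-\Pi V_n+o_P(1)$. Positivity follows from Lemmas \ref{lem:Lambda} and \ref{lem:S}, since $f^{(p)}\notin T_\theta$ by the definition of the order.
\end{proof}

\subsection{Tails of the errors and the best possible rate}
It remains to find out which orders can occur. Fix coefficients $c_j$ as in (E). We call a family \textit{admissible} if it satisfies (F) and each of its members is the law of $\sum_jc_j\eta_{-j}$ for some innovations as in (E).

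\begin{thm}\label{thm:tails}
Let $p\ge2$.
\begin{itemize}
\item[{\rm (a)}] Assume {\rm (F)}. If $\theta$ is regular, $p(\theta)=p$ and $\ve$ has the law $F_\theta$, then for both choices of sign
$$
\limsup_{x\to\infty}x^{-p/(p-1)}\log P(\pm\ve>x)>-\infty .
$$
\item[{\rm (b)}] Suppose that $C_r:=\sum_jc_j^r\neq0$ for $2\le r\le p$. There is an admissible family with $p-1$ parameters such that, for all $\theta$, $p(\theta)=p$ and
$$
P(|\ve|>x)\le C\exp\big(-cx^{p/(p-1)}\big),\qquad x>0 .
$$
\end{itemize}
\end{thm}

For $\gamma>1$ let $p_\gamma=\lfloor\gamma/(\gamma-1)\rfloor$. Let $\mathfrak F_\gamma$ be the collection of admissible families, with any number of parameters, in which each member satisfies $P(|\ve|>x)=O(\exp(-cx^\gamma))$ for some $c>0$.

\begin{cor}\label{cor:main}
Assume {\rm (E)} and {\rm (P)}, with $c_j\ge0$ and $1/(k+1)<\alpha<1/k$ for an integer $k\ge2$.
\begin{itemize}
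\item[{\rm (a)}] If $\gamma\le k/(k-1)$, then $\mathfrak F_\gamma$ contains a family with $k-1$ parameters for which the conclusion of Theorem \ref{thm:rate}{\rm (b)} holds at every $\theta$. No admissible family with fewer parameters has $D_n=O_P(\sqrt n)$ at a regular point.
\item[{\rm (b)}] If $\gamma>k/(k-1)$, then for every family in $\mathfrak F_\gamma$, every regular $\theta$ and every estimator $\hat\theta_n$,
$$
\sigma_{n,p_\gamma+1}/\|\hat L_n\|=O_P(1).
$$
In particular, $n^{-1/2}\|\hat L_n\|\to\infty$ in probability. If also $\gamma\le2$, then some family in $\mathfrak F_\gamma$ has $D_n=O_P(\sigma_{n,p_\gamma+1})$ at every $\theta$.
\end{itemize}
\end{cor}

\begin{proof}
For (a), apply Theorem \ref{thm:tails}(b) with $p=k$. If $q<k-1$, then $p(\theta)+1\le k$ by (\ref{eq:pq}), and Theorem \ref{thm:rate}(a) applies. For (b), Theorem \ref{thm:tails}(a) gives $p(\theta)\le p_\gamma\le k-1$ at regular points. The lower bound follows from Theorem \ref{thm:rate}(a) and $\|\hat L_n\|\ge D_n$. It is attained by the family of Theorem \ref{thm:tails}(b) with $p=p_\gamma$, because $p_\gamma/(p_\gamma-1)\ge\gamma$.
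\end{proof}

\begin{rem}
The threshold for the rate $\sqrt n$ is thus $\alpha=1/(p_\gamma+1)$. It equals $1/2$ for $\gamma>2$, $1/3$ for $3/2<\gamma\le2$, $1/4$ for $4/3<\gamma\le3/2$, and so on. For the negative statement one light tail is enough. For every $\alpha\in(0,1)$, including the case of integer $1/\alpha$, the family of Theorem \ref{thm:tails}(b) with $p\ge\lfloor1/\alpha\rfloor$ gives the rate $\sqrt n$.
\end{rem}

\begin{rem}
Suppose that $\Theta$ is connected and that $\theta\mapsto F_\theta^{(r)}(x)$ is real analytic for all $x$ and $r\ge0$. Then almost every $\theta$ is regular. To see this, let $m=\min p(\cdot)$. At a minimizer, the determinant formed by the values of $\nabla F_\theta$ and $F_\theta^{(m+1)}$ at suitable $q+1$ points is nonzero. By analyticity it is nonzero outside a closed null set, and $p(\theta)=m$ wherever it is nonzero.

Regularity cannot be dropped in Theorem \ref{thm:tails}(a). Take the densities proportional to $e^{-x^2/2}(1+\sum_{r=2}^k\theta_r{\rm He}_r(x))^2$, with small $\theta$ and Hermite polynomials ${\rm He}_r$, and shift them to have mean zero. They have Gaussian tails, and $p(0)=k$.
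\end{rem}

The families in Theorem \ref{thm:tails}(b) come from the following result, which is proved in Section \ref{sec:constr}.

\begin{prop}\label{prop:M}
For each $p\ge2$ there are an even entire function $\mathcal M$ and $\theta_*>0$ with the following property. For every $\theta\in[-\theta_*,\theta_*]^{p-1}$ there is a centered probability density $g_\theta>0$, with integrable derivatives of all orders, such that
$$
\int e^{zx}g_\theta(x)\,dx=\mathcal M(z)e^{P_\theta(z)},\qquad z\in\mathbb C .
$$
Uniformly in $\theta$, for real $u$ and $t$,
$$
\mathcal M(u)e^{P_\theta(u)}\le e^{C(u^2+|u|^p)},\qquad|\mathcal M(\ii t)e^{P_\theta(\ii t)}|\le Ce^{-c|t|^p}.
$$
\end{prop}

\begin{proof}[Proof of Theorem \ref{thm:tails}]
(a) By reflection it suffices to treat the right tail. Suppose that the claim fails. Then $\Ex\exp(C\ve_+^{p/(p-1)})<\infty$ for all $C$. By Young's inequality, $\Ex e^{u\ve}$ is finite for $u\ge0$ and $\log\Ex e^{u\ve}=o(u^p)$ as $u\to\infty$.

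By Lemma \ref{lem:flow} there are $s>0$ and $\theta'$ with $\phi_{\theta'}(t)=\phi_\theta(t)e^{-s(\ii t)^p}$. On the imaginary axis we thus have
$$
\int_0^\infty e^{zx}\,dF_{\theta'}(x)=e^{-sz^p}\Ex e^{z\ve}-\int_{-\infty}^0e^{zx}\,dF_{\theta'}(x).
$$
The left side is analytic for $\re z<0$, the right side is analytic for $\re z>0$, and both are continuous up to the axis. By Morera's theorem they define an entire function. The Laplace transform of a positive measure is singular at its abscissa of convergence when that is finite (\cite[Ch.~II, Theorem 5b]{Widder}). So the left side converges everywhere, and the identity holds for $z=u>0$. Since $F_{\theta'}$ is centered,
$$
1\le\int e^{ux}\,dF_{\theta'}(x)=e^{-su^p}\Ex e^{u\ve}\to0\qquad(u\to\infty),
$$
a contradiction.

(b) Let the innovations have the density $g_\theta$, with $\theta\in\Theta=(-\theta_*,\theta_*)^{p-1}$. Then (E) holds, and
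$$
\phi_\theta(t)=\prod_{j\ge0}\mathcal M(\ii c_jt)e^{P_\theta(\ii c_jt)}=\phi_0(t)\exp\Big(\sum_{r=2}^pC_r\theta_r(\ii t)^r\Big).
$$
The factor $j=0$ shows that $|\phi_\theta(t)|\le Ce^{-c|t|^p}$. Fourier inversion now gives the smoothness required in (F), together with
$$
\partial F_\theta/\partial\theta_r=(-1)^rC_rF_\theta^{(r)},\qquad2\le r\le p .
$$
These functions are linearly independent, and $p(\theta)=p$. The map $\theta\mapsto F_\theta$ is continuous and injective on the closed cube, which gives the last condition in (F). Finally,
$$
\log\Ex e^{u\ve}\le C\sum_j(c_j^2u^2+|c_ju|^p)\le C(u^2+|u|^p),
$$
and Chernoff's inequality gives the tail bound.
\end{proof}

\subsection{Application to classical families}
\begin{ex}
Suppose that all members of a family are symmetric, or that all are infinitely divisible. Then $p(\theta)\le2$ at regular points. Otherwise, by Lemma \ref{lem:flow}, two members would have characteristic functions differing by a factor $e^{\ii st^3}$, $s\ne0$. In the first case this is impossible because both are real. In the second it is impossible because the continuous logarithms of both are $O(t^2)$. Such families do not restore the rate $\sqrt n$ for $\alpha<1/3$, whatever their tails.
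\end{ex}

\begin{ex}
For a scale family, $T_\theta$ is spanned by $xf(x)$. The order is $2$ if $f'(x)$ is proportional to $xf(x)$, that is, if the family is normal. Otherwise it is $1$, and the rates are those of \cite{LK}.

Now let the errors be $N(0,\theta)$, let $\alpha<1/2$, and take $\hat\theta_n=n^{-1}\sum_i\hat\ve_i^2$. In (\ref{eq:key}) we have $\theta_n=\theta+2A_{n,2}$. Since $\ve_i^2=2U_{i,2}+\sum_jc_j^2\eta_{i-j}^2$,
$$
\hat\theta_n-\theta_n=\frac1n\sum_{i=1}^n\sum_{j\ge0}c_j^2(\eta_{i-j}^2-\sigma_\eta^2)=O_P(n^{-1/2}).
$$
Hence $\|\hat L_n\|=O_P(\sqrt n)$ if $\alpha>1/3$, and $\sigma_{n,3}^{-1}\hat L_n\Rightarrow-\Lambda_3f''$ if $\alpha<1/3$.

This shows that the limit in \cite[Corollary 3.7]{LK} needs a correction. Its proof replaces $\nabla F_\theta$ by $f$. With $\nabla F_\theta=f'/2$ restored, the limit at the scale $\sigma_{n,2}$ vanishes. The simulations in \cite[Table 1]{LK} are consistent with the threshold $1/3$: the standard deviation reported for $\hat L_n$ is $0.0146$ for independent errors, $0.0147$ for $\alpha=0.4$ and $0.0178$ for $\alpha=0.2$.
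\end{ex}

\section{Technical details}\label{sec:tech}
Let $\mathcal H_i=\sigma(\eta_i,\eta_{i-1},\ldots)$, $\cP_i=\Ex[\,\cdot\,|\mathcal H_i]-\Ex[\,\cdot\,|\mathcal H_{i-1}]$ and $\xi_i=\ve_i-\eta_i$. As in \cite{Wu} and \cite{LK}, we separate a martingale part from a smooth LRD part. Put
$$
m_i(x)=\mathbf 1_{\{\ve_i\le x\}}-F_\eta(x-\xi_i),\qquad
R_{i,k}(x)=F_\eta(x-\xi_i)-\sum_{r=0}^k(-1)^rF^{(r)}(x)U_{i,r}.
$$
Then $S_{n,k}=M_n+N_{n,k}$, where $M_n=\sum_{i=1}^nm_i$ and $N_{n,k}=\sum_{i=1}^nR_{i,k}$.

\subsection{LRD part}
Let $\bar c_j=\sup_{l\ge j}|c_l|$ and $s_j^2=\sum_{l\ge j}c_l^2$. For $r\ge1$ put $d_{j,r}=\bar c_j^2+\bar c_js_j^{r-1}$ if $j\ge0$, and $d_{j,r}=0$ if $j<0$. Let
$$
\tau_{n,r}^2=\sum_{l\le n}\Big(\sum_{i=1}^nd_{i-l,r}\Big)^2\le2n\Big(\sum_{j\le2n}d_{j,r}\Big)^2+n^2\sum_{j\ge n}d_{j,r}^2.
$$
The sequence $\bar c_j^2$ is summable, and $\bar c_js_j^{r-1}\asymp j^{-1/2}\delta_j^r$. By Karamata's theorem, for every $\nu>0$,
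\begin{equation}\label{eq:tau}
\tau_{n,r}=\begin{cases}O(\sigma_{n,r}),&r\alpha<1,\\ O(n^{1/2+\nu}),&r\alpha=1,\\ O(\sqrt n),&r\alpha>1.\end{cases}
\end{equation}
In the last case $\sum_jd_{j,r}<\infty$.

\begin{lem}\label{lem:LRD}
For all integers $k,l,m\ge0$ and $r\ge1$,
$$
\sum_{i=1}^nX_i^mU_{i,r}=O_P(\tau_{n,r}),\qquad\Big\|\sum_{i=1}^nX_i^mR_{i,k}^{(l)}\Big\|=O_P(\tau_{n,k+1}).
$$
\end{lem}

\begin{proof}
Let $Q_i$ be centered and $\mathcal H_i$-measurable, with $\|\cP_{i-j}Q_i\|_2\le d_{j,r}$. Conditioning on the predictors and using orthogonality of the projections, we get
\begin{equation}\label{eq:proj}
\Big\|\sum_{i=1}^nX_i^mQ_i\Big\|_2\le\|X_1^m\|_2\,\tau_{n,r}.
\end{equation}
Since $\|\cP_{i-j}U_{i,r}\|_2\le C\bar c_js_j^{r-1}$, the first claim follows.

For the second, Fourier inversion gives
\begin{equation}\label{eq:inv}
R_{i,k}^{(l)}(x)=\frac1{2\pi}\int(-\ii t)^{l-1}e^{-\ii tx}\phi_\eta(t)\rho_{i,k}(t)\,dt,
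\end{equation}
where $\rho_{i,k}(t)=e^{\ii t\xi_i}-\Ex e^{\ii t\xi_i}\sum_{r=0}^k(\ii t)^rU_{i,r}$ is centered. We show that
\begin{equation}\label{eq:rho}
\|\cP_{i-j}\rho_{i,k}(t)\|_2\le C|t|(1+|t|)^kd_{j,k+1}.
\end{equation}
Together with (\ref{eq:proj}), (\ref{eq:inv}) and the decay of $\phi_\eta$, this proves the lemma.

For $j=0$ the bound is clear, since $\cP_ie^{\ii t\xi_i}=0$. Let $j\ge1$. Put $a_l=\phi_\eta(c_lt)$ and $\zeta_l=e^{\ii tc_l\eta_{i-l}}-a_l$. By Taylor's formula and $\Ex\eta_0^4<\infty$,
$$
\pi_l:=\|\zeta_l\|_2^2=1-|a_l|^2\le Ct^2c_l^2,\qquad\|\zeta_l-\ii ta_lc_l\eta_{i-l}\|_2\le Ct^2c_l^2 .
$$
Expanding $e^{\ii t\xi_i}=\prod_{l\ge1}(a_l+\zeta_l)$ in $L^2$, we find that $\cP_{i-j}\rho_{i,k}(t)$ is the sum of the orthogonal terms
$$
\prod_{l\ge1,\ l\notin S}a_l\ \Big(\prod_{l\in S}\zeta_l-\mathbf 1_{\{|S|\le k\}}\prod_{l\in S}\ii ta_lc_l\eta_{i-l}\Big)
$$
over finite sets $S$ with $\min S=j$.

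If $|S|\le k$, telescoping bounds the norm of such a term by $C|t|\bar c_j\prod_{l\in S}|tc_l|$. The sum of these terms therefore has norm at most $Ct^2(1+|t|)^{k-1}\bar c_j^2$.

If $|S|>k$, the squared norm is $\prod_{l\notin S}(1-\pi_l)\prod_{l\in S}\pi_l$. The sum of these numbers is the probability that independent trials with success probabilities $\pi_l$ have their first success at $j$ and at least $k$ later ones. It is at most $\pi_j(\sum_{l>j}\pi_l)^k\le Ct^{2k+2}\bar c_j^2s_j^{2k}$. This proves (\ref{eq:rho}).
\end{proof}

\subsection{Martingale part}
\begin{lem}\label{lem:mtg}
{\rm (a)} The sequence $n^{-1/2}M_n$ is asymptotically tight in the supremum norm. {\rm (b)} Uniformly in $x\in\R$ and $|a|,|b|\le n^{-\alpha/4}$,
$$
\sum_{i=1}^nm_i(x+a+bX_i)-M_n(x)=o_P(\sqrt n).
$$
\end{lem}

\begin{proof}
(a) By H\"older's inequality and $\Ex\ve_0^4<\infty$, the function $f^{1/4}$ is integrable. Let $\Psi$ be the probability measure with density proportional to $f^{1/4}(u)+e^{-|u|}$. For an interval $(x,y]$ of $\Psi$-measure $h\ge1/n$ put $v_i=F_\eta(y-\xi_i)-F_\eta(x-\xi_i)$. Since $\Ex f_\eta(u-\xi_i)^4\le Cf(u)$, we have $\|v_i\|_4\le Ch$. Rosenthal's inequality gives
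$$
\Ex|M_n(y)-M_n(x)|^4\le C\Ex\Big(\sum_iv_i\Big)^2+C\sum_i\Ex v_i\le Cn^2h^2 .
$$
For $2^l\le n$ divide $\R$ into $2^l$ intervals of equal $\Psi$-measure. The largest increment of $M_n$ over these cells has $L^4$ norm at most $C\sqrt n\,2^{-l/4}$. If $u$ lies in a cell $(x,y]$ of the finest partition, monotonicity gives
$$
|M_n(u)-M_n(x)|\le|M_n(y)-M_n(x)|+\sum_iv_i .
$$
The maximum of $\sum_iv_i$ over the finest cells has $L^4$ norm $O(n^{1/4})$. Summing over the levels, we see that the largest oscillation of $n^{-1/2}M_n$ on a cell of level $l$ has $L^4$ norm $O(2^{-l/4})$. Since $M_n(-\infty)=0$, this proves (a).

(b) Condition on the predictors, and write $M_n(x,b)=\sum_im_i(x+bX_i)$. With probability tending to one, $\max_i|X_i|\le n^{\alpha/8}$ and $\max_i(|\ve_i|+|\xi_i|)\le n/2$. The range $|x|>n$ then contributes $O(nP(|\eta_0|>n/4))=o(1)$.

The indicators are monotone and $F_\eta$ is Lipschitz. Hence
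$$
M_n(x',b')-C\le M_n(x,b)\le M_n(x'',b')+C
$$
for some $x',x'',b'\in n^{-2}\mathbb Z$ with $|x'-x|,|x''-x|\le2/n$ and $|b'-b|\le n^{-2}$. It thus suffices to bound polynomially many differences $M_n(y,b)-M_n(x,0)$ with $|y-x|,|b|\le2n^{-\alpha/4}$. Each is a martingale with increments bounded by $1$ and predictable variation at most $v=Cn^{1-\alpha/8}$. By Freedman's inequality \cite{Freedman}, its modulus exceeds $\epsilon\sqrt n$ with probability at most $2\exp\{-\epsilon^2n/(2v+2\epsilon\sqrt n)\}$. A union bound finishes the proof.
\end{proof}

\subsection{Proofs of Lemmas \ref{lem:Lambda} and \ref{lem:S}}
\begin{proof}[Proof of Lemma \ref{lem:Lambda}]
A finite sum of multiple integrals whose kernel of highest order is nonzero has a density (Shigekawa's theorem; see \cite[Theorem 2.10.1]{NP}). By the product formula, the kernel of order $r$ of $\Lambda_r$ is $h_r/r!$ plus a linear combination of symmetrized products $h_{r_1}\otimes\cdots\otimes h_{r_m}$, with $m\ge2$ and $\sum r_j=r$. These functions are continuous on $(0,1)^r$ off the diagonals.

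Evaluate them at $x_j=1/2-j\epsilon$ and let $\epsilon\to0$. The substitution $s=1/2+\epsilon v$ shows that each factor $h_l$ is of exact order $\epsilon^{e(l)}$, where $e(1)=0$ and $e(l)=1-l(1+\alpha)/2$ for $l\ge2$. Since $e(l)+e(l')>e(l+l')$ for all $l,l'\ge1$, the term $h_r/r!$ dominates. The kernel is therefore nonzero on an open set.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:S}]
The first bound follows from Lemmas \ref{lem:LRD} and \ref{lem:mtg}(a) and from (\ref{eq:tau}). Let $k=\lfloor1/\alpha\rfloor$, so that $\sum_jd_{j,k+1}<\infty$.

We use Hannan's theorem \cite{Hannan}: if $Q_i=Q(\eta_i,\eta_{i-1},\ldots)$ is centered and $\sum_j\|\cP_0Q_j\|_2<\infty$, then $n^{-1/2}\sum_{i=1}^nQ_i$ is asymptotically centered normal with standard deviation $\|\sum_j\cP_0Q_j\|_2$. By (\ref{eq:inv}) and (\ref{eq:rho}), it gives convergence of the finite-dimensional distributions.

For tightness it remains to consider $N_{n,k}$. We have $\|N_{n,k}\|+\|N_{n,k}'\|=O_P(\sqrt n)$, which takes care of compact sets. Furthermore,
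$$
\Ex\sup_{|x|\ge A}N_{n,k}^2(x)\le\sum_{l=0}^1\Ex\int_{|x|\ge A}N^{(l)}_{n,k}(x)^2\,dx\le n\sum_{l=0}^1\Big(\sum_{j\ge0}e_{j,l}(A)\Big)^2,
$$
where $e_{j,l}(A)^2=\int_{|x|\ge A}\|\cP_0R^{(l)}_{j,k}(x)\|_2^2\,dx$. By Plancherel's theorem and (\ref{eq:rho}), $e_{j,l}(0)\le Cd_{j,k+1}$. So the sums over $j$ tend to zero as $A\to\infty$, and tightness follows.

Finally, let $\dim T=q$ and fix distinct points $x_0,\ldots,x_q$ at which $f>0$. For each small $h>0$ there is a unit vector $(a_0,\ldots,a_q)$ such that the functional $\ell(g)=\sum_ja_j(g(x_j+h)-g(x_j))$ vanishes on $T$. We have $\|\ell(m_0)\|_2\ge c\sqrt h-Ch$, while $\sum_j\|\cP_0\ell(R_{j,k})\|_2\le Ch$. For small $h$, Hannan's formula shows that $\ell(W)$ is a nondegenerate normal variable. Hence $W\notin T$ almost surely.
\end{proof}

\subsection{Proof of Theorem \ref{thm:exp}}
We have $\Delta_i=a_n+b_nX_i$, where $a_n=\bar\ve-b_n\bar X$ and
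$$
b_n=\hat\beta_1-\beta_1=\frac{n^{-1}\sum_i(X_i-\Ex X_1)\ve_i-(\bar X-\Ex X_1)\bar\ve}{n^{-1}\sum_i(X_i-\bar X)^2}.
$$
Since ${\rm Cov}(X_1,X_j)\to0$ and $\sum_{|j|<n}|\Ex\ve_0\ve_j|\asymp n\delta_n^2\to\infty$, the first term in the numerator has variance $o(\delta_n^2)$. Together with the ergodic theorem this gives
\begin{equation}\label{eq:ab}
b_n=o_P(\delta_n),\qquad a_n=\bar\ve+o_P(\delta_n)=O_P(\delta_n).
\end{equation}
By Lemma \ref{lem:mtg}(b), uniformly in $x$,
$$
n\hat F_n(x)=M_n(x)+\sum_{i=1}^nF_\eta(x+\Delta_i-\xi_i)+o_P(\sqrt n).
$$
By Taylor's formula and the definition of $R_{i,k-j}$, the last sum equals
$$
\sum_{j=0}^k\sum_{i=1}^n\frac{\Delta_i^j}{j!}\Big(\sum_{s=0}^{k-j}(-1)^sF^{(s+j)}(x)U_{i,s}+R^{(j)}_{i,k-j}(x)\Big)+O\Big(\sum_{i=1}^n|\Delta_i|^{k+1}\Big).
$$
The terms containing $U_{i,s}$ add up to $n\sum_{r=0}^k(-1)^rA_{n,r}F^{(r)}(x)$. The terms $R_{i,k}$, which correspond to $j=0$, combine with $M_n$ to give $S_{n,k}$. For $j\ge1$ we expand $\Delta_i^j=(a_n+b_nX_i)^j$ and apply Lemma \ref{lem:LRD} and (\ref{eq:tau}):
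$$
\Big\|\sum_{i=1}^n\Delta_i^jR^{(j)}_{i,k-j}\Big\|=O_P(\delta_n^j\tau_{n,k-j+1})=o_P(\sqrt n)+O_P(n^\nu\sigma_{n,k+1}).
$$
Also $\sum_i|\Delta_i|^{k+1}=O_P(\sigma_{n,k+1})$. This proves (\ref{eq:exp}).

The same binomial expansion shows that $A_{n,r}=O_P(n^\nu\delta_n^r)$ for $r\alpha\le1$. If $r\alpha<1$, then by (\ref{eq:ab}) every term containing $b_n$ is $o_P(\delta_n^r)$. By (\ref{eq:Z}), the variables $\delta_n^{-r}A_{n,r}$, $r<1/\alpha$, thus converge jointly to the coefficients of $e^{-Z_1z}(1+\sum_rZ_rz^r)$. Now $\lambda_{n,r}$ is a fixed linear combination of products $A_{n,r_1}\cdots A_{n,r_m}$ with $\sum r_j=r$, and the factor $e^{-Z_1z}$ affects only the linear term of the logarithm. Both claims on $\lambda_{n,r}$ follow. \hfill$\Box$

\subsection{Proof of Lemma \ref{lem:flow}}
For $\vartheta$ near $\theta$ and $2\le r\le p$ we can write $(-1)^rF_\vartheta^{(r)}=v_r(\vartheta)^\top\nabla F_\vartheta$. By (F), the vector fields $v_r$ are continuous. For small $\lambda$, Peano's theorem gives a solution of
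$$
\vartheta'(s)=\sum_{r=2}^p\lambda_rv_r(\vartheta(s)),\qquad\vartheta(0)=\theta,
$$
on $[0,1]$ that stays within $O(|\lambda|)$ of $\theta$. By the chain rule,
\begin{equation}\label{eq:int}
F_{\vartheta(s)}=F_\theta+\int_0^sP_\lambda(-\partial_x)F_{\vartheta(u)}\,du .
\end{equation}
Each derivative $F_{\vartheta(u)}^{(r)}$ is bounded uniformly in $u$ and in small $\lambda$. So we may differentiate (\ref{eq:int}) in $x$ and iterate it. This gives (\ref{eq:flow}) with $\theta(\lambda)=\vartheta(1)$.

Differentiating (\ref{eq:int}) once and taking Fourier transforms of tempered distributions, we get
$$
\phi_{\vartheta(s)}(t)=\phi_\theta(t)+P_\lambda(\ii t)\int_0^s\phi_{\vartheta(u)}(t)\,du .
$$
Both sides are continuous in $t$, so the identity holds pointwise. Hence $\phi_{\vartheta(1)}(t)=\phi_\theta(t)e^{P_\lambda(\ii t)}$. Uniqueness and continuity follow from L\'evy's continuity theorem and the last condition in (F). \hfill$\Box$

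\subsection{Proof of Proposition \ref{prop:M}}\label{sec:constr}
For $p=2$ take $\mathcal M(z)=e^{z^2}$ and $\theta_*=1/2$. Let $p\ge3$. We first construct signed densities that are positive outside a fixed interval, and then remove their negative part by Gaussian smoothing.

\medskip\noindent\textit{Step 1: two entire functions.} The Mittag-Leffler type function
$$
\mathcal E(z)=\sum_{j\ge0}\frac{z^{2j}}{\Gamma(1+2j/p)}
$$
is even and positive on $\R$, and $\mathcal E(0)=1$. By \cite[Theorems 1.3 and 1.4]{Podlubny}, as $|z|\to\infty$,
\begin{equation}\label{eq:ML}
\mathcal E(z)=\begin{cases}\frac p2e^{z^p}+O(|z|^{-2}),&|\arg z|\le3\pi/(4p),\\ O(|z|^{-2}),&3\pi/(4p)\le|\arg z|\le\pi/2 .\end{cases}
\end{equation}
We also need an even entire function $B$, positive on $\R$ and with $B(0)=1$, such that for some $\omega\in(0,\pi/(8p))$ and $b>0$:
\begin{itemize}
\item[(B1)] $\log|B(z)|\le C(1+|z|^p)$ for all $z$;
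\item[(B2)] $B(z)\neq0$ and $|\log B(z)|\le C(1+|z|^p)$ for $|\arg z|\le2\omega$;
\item[(B3)] $|B(z)|\le Ce^{-2b|z|^p}$ for $\pi/2-\omega\le|\arg z|\le\pi/2$.
\end{itemize}
For even $p$ take $B(z)=\exp(-(\ii z)^p)$.

For odd $p$ let $\mathcal C$ be the canonical product with zeros $-j^{2/p}$, $j\ge1$. Its order $p/2$ is not an integer. By the classical estimates for such products (\cite[Lectures 5 and 12]{Levin}), $\log|\mathcal C(w)|\le C(1+|w|^{p/2})$ everywhere, and
$$
\log\mathcal C(w)=\Big(\frac{\pi}{\sin(\pi p/2)}+o(1)\Big)w^{p/2}
$$
uniformly in closed sectors that avoid the negative axis. Since $p\ge3$, we can choose $\chi\in(0,\pi)$ with $\cos(p\chi/2)/\sin(\pi p/2)<0$. Put
$$
B(z)=\mathcal C(-e^{\ii\chi}z^2)\,\mathcal C(-e^{-\ii\chi}z^2).
$$
For real $z$ the two factors are conjugate and nonzero. Property (B1) is clear, and (B2) holds for small $\omega$. Uniformly for small $|\tau|$,
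$$
\log|B(\pm\ii re^{\ii\tau})|=\Big(\frac{2\pi\cos(p\chi/2)}{\sin(\pi p/2)}\cos p\tau+o(1)\Big)r^p,
$$
which gives (B3).

\medskip\noindent\textit{Step 2: bounds on vertical lines.} For a small $\mu>0$ put $\theta_*=b\mu^p/p$ and
$$
G_\theta(z)=\mathcal E(z)B(\mu z)e^{P_\theta(z)},\qquad\theta\in[-\theta_*,\theta_*]^{p-1}.
$$
All estimates below are uniform in $\theta$. Replacing $z$ by $-z$ only changes the signs of some $\theta_r$, so it suffices to consider $z=u+\ii y$ with $u\ge0$.

We have $|P_\theta(z)|\le b\mu^p(1+|z|^p)$. Thus, with $\kappa=C\mu^p$, the factor $B(\mu z)e^{P_\theta(z)}$ is $O(e^{\kappa|z|^p})$ everywhere, and it is $O(e^{-b\mu^p|z|^p})$ in the sector of (B3). By (\ref{eq:ML}) and (B2), the function $\psi_\theta=\log G_\theta$ is analytic for $|\arg z|\le2\omega$ and large $|z|$. It is real on the real axis, and
\begin{equation}\label{eq:psi}
|\psi_\theta(z)-z^p|\le C+\kappa|z|^p .
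\end{equation}
In particular, $G_\theta(u)\ge ce^{(1-\kappa)u^p}$ for all $u\ge0$.

Consider first the range $\omega\le|\arg z|\le\pi/2$. The ratio $\cos(p\tau)/\cos^p\tau$ decreases strictly on $[0,\pi/(2p)]$. By (\ref{eq:ML}) we therefore have $|\mathcal E(z)|\le Ce^{au^p}$ in this range, where $a=\cos(p\omega)/\cos^p\omega<1$. So
$$
|G_\theta(z)|/G_\theta(u)\le Ce^{-(1-a-\kappa)u^p}\,|B(\mu z)e^{P_\theta(z)}|.
$$
Outside the sector of (B3) we have $u\ge|z|\sin\omega$. Take $\mu$ so small that $(1-a-\kappa)\sin^p\omega>\kappa$. Then, both inside and outside that sector,
\begin{equation}\label{eq:outer}
|G_\theta(z)|\le CG_\theta(u)e^{-c|z|^p},\qquad\omega\le|\arg z|\le\pi/2 .
\end{equation}

Next let $|\arg z|\le\omega$. We apply Cauchy's estimates to (\ref{eq:psi}) on the disc of radius $|z|\sin\omega$ about $z$. If $\mu$ is small enough, then for large $|z|$,
\begin{equation}\label{eq:der}
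|\psi_\theta''(z)-p(p-1)z^{p-2}|\le|z|^{p-2},\qquad|\psi_\theta'''(z)|\le C|z|^{p-3}.
\end{equation}
We now fix $\mu$. Since $(p-2)\omega<\pi/8$, we have $\re\psi_\theta''(z)\ge2u^{p-2}$. As $\psi_\theta'(u)$ is real, for large $u$ and $|y|\le u\tan\omega$ we get
\begin{equation}\label{eq:inner}
\log\frac{|G_\theta(u+\ii y)|}{G_\theta(u)}=-\int_0^y(y-v)\re\psi_\theta''(u+\ii v)\,dv\le-u^{p-2}y^2 .
\end{equation}

\medskip\noindent\textit{Step 3: positivity in the tails.} By (\ref{eq:outer}), $G_\theta(u+\ii y)=O(e^{-c|y|^p})$ in every vertical strip. By Cauchy's theorem, the real function
$$
w_\theta(x)=\frac{e^{-ux}}{2\pi}\int G_\theta(u+\ii y)e^{-\ii yx}\,dy
$$
does not depend on $u\in\R$. It is continuous in $(\theta,x)$, it is $O(e^{-u|x|})$ for every $u$, and $\int e^{zx}w_\theta(x)\,dx=G_\theta(z)$.

For large $u$ take $x=\psi_\theta'(u)$ and $\sigma^2=\psi_\theta''(u)\asymp u^{p-2}$. Then
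$$
\frac{2\pi\sigma e^{ux}}{G_\theta(u)}\,w_\theta(x)=\int\frac{G_\theta(u+\ii v/\sigma)}{G_\theta(u)}e^{-\ii vx/\sigma}\,dv .
$$
Let $u\to\infty$. By (\ref{eq:der}), for bounded $v$ the integrand equals $\exp(-v^2/2+O(u^{-p/2}))$. By (\ref{eq:inner}), its modulus is at most $e^{-cv^2}$ for $|v|\le\sigma u\tan\omega$. By (\ref{eq:outer}), the remaining range contributes $O(\sigma\int_{u\tan\omega}^\infty e^{-cy^p}dy)=o(1)$. The integral thus tends to $\sqrt{2\pi}$, uniformly in $\theta$.

Hence there is $u_0$ such that $w_\theta(\psi_\theta'(u))>0$ for all $u\ge u_0$ and all $\theta$. The function $\psi_\theta'$ is continuous and tends to infinity, and $\psi_\theta'(u_0)$ is bounded in $\theta$. Using the symmetry noted in Step 2, we find $A$ such that
$$
w_\theta(x)>0\qquad\mbox{for all }|x|\ge A\mbox{ and all }\theta .
$$

\medskip\noindent\textit{Step 4: positivity everywhere.} Let $\varphi_s$ be the $N(0,s^2)$ density, $s\ge1$, and let $g_\theta=w_\theta*\varphi_s$. Then $g_\theta(x)=\varphi_s(x)Q_{s,\theta}(x/s^2)$, where
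$$
Q_{s,\theta}(u)=\int w_\theta(y)e^{uy-y^2/(2s^2)}\,dy .
$$
For $u\ge0$, Step 3 gives
$$
Q_{s,\theta}(u)\ge e^{u(A+1)}\int_{A+1}^{A+2}w_\theta(y)e^{-y^2/2}\,dy-e^{uA}\int_{-A}^A|w_\theta(y)|\,dy .
$$
By compactness of the cube, the first integral is bounded away from zero and the second is bounded. A similar bound holds for $u\le0$. So there is $u_1$, independent of $s$ and $\theta$, such that $Q_{s,\theta}(u)>0$ for $|u|\ge u_1$.

As $s\to\infty$, $Q_{s,\theta}(u)\to G_\theta(u)$ uniformly in $\theta$ and $|u|\le u_1$, and the limit is bounded away from zero there. Hence $g_\theta>0$ on $\R$ for all $\theta$ once $s$ is large enough.

Fix such an $s$ and put $\mathcal M(z)=\mathcal E(z)B(\mu z)e^{s^2z^2/2}$. Then $\int e^{zx}g_\theta(x)\,dx=\mathcal M(z)e^{P_\theta(z)}$. This function is $1+O(z^2)$ at the origin, so $g_\theta$ is a centered probability density. Its derivatives $w_\theta*\varphi_s^{(r)}$ are integrable. The bound on the real axis follows from the behaviour at the origin, (\ref{eq:ML}) and (B1). The bound on the imaginary axis follows from (\ref{eq:outer}) with $u=0$. \hfill$\Box$

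\end{document}
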